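# Distributed Smooth Convex Optimization with Many Coupled Constraints and $s$ Jacobian Rounds Has Optimal Rate Exponent $2-2^{-s}$

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast a network of agents can solve a smooth convex problem with many coupled nonlinear constraints when it rarely evaluates the constraint Jacobian. The agents have $k$ rounds of Lagrangian gradients and constraint values, which is the information used by primal-dual tracking methods, and $s$ rounds of full Jacobians. Queries lie in a bounded decision set, and the Lagrangian is uniformly smooth over a Euclidean ball of multipliers. We prove that every randomized algorithm has primal-dual gap $\Omega\big((s+1)^{-5/2}k^{-(2-2^{-s})}\big)$ on some instance with polynomially many variables and constraints. For each fixed $s$, a deterministic algorithm attains this bound up to logarithms of $k$ and of the number of constraints, provided that the agents pool their information and solve auxiliary problems exactly. The optimal exponents are therefore $1,\frac32,\frac74,\frac{15}8,\dots$. No fixed number of Jacobian rounds gives the accelerated rate $k^{-2}$, and $(1+o(1))\log_2\log_2k$ of them are necessary and sufficient to reach it up to logarithms.

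**Keywords** Distributed optimization · Coupled constraints · Lower complexity bounds · Constraint Jacobian

## 1 Introduction

In distributed optimization, each agent holds a part of the problem data, and the network has to assemble the global quantities that a centralized method would read directly. The choice of these quantities determines both the cost of an iteration and the convergence rate that can be reached.

We study this choice for the following problem over $m$ agents:

$$
\min_{x\in\mathcal X}\ f(x)=\sum_{i=1}^m f_i(x)\qquad\text{s.t.}\qquad h(x)=\sum_{i=1}^m h_i(x)\le 0. \tag{DCOP}
$$

Here $\mathcal X\subset\mathbb R^n$ is a known compact convex set, and the convex functions $f_i:\mathbb R^n\to\mathbb R$ and $h_i:\mathbb R^n\to\mathbb R^p$ are private to agent $i$. An affine equality is written as two inequalities.

Gong and Zhang [5] proposed a method for (DCOP) on time-varying directed networks. It tracks two vectors, the Lagrangian gradient $\nabla f(x)+\nabla h(x)\lambda$ and the constraint value $h(x)$, and never forms the $n\times p$ Jacobian $\nabla h(x)$. They state a bound $O(k^{-1/2+\beta})$ on a primal-dual gap after $k$ iterations, for $\beta\in(0,1/2)$. We ask how far any algorithm can improve this rate with the same information, and how much further it can go with a few Jacobians.

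### 1.1 Motivations

Two examples explain why Jacobians should be counted separately.

**Example 1** In Neyman–Pearson classification with one error constraint for each of $p$ population groups, $h_i$ lists the losses of the groups on the data of agent $i$. One backward pass through these data gives a Lagrangian gradient, and the agent then has about $n+p$ numbers to share. A Jacobian may take $p$ backward passes and has $np$ entries.

**Example 2** If the constraints are affine, a single Jacobian determines them. The best rate then jumps from order $k^{-1}$ to order $k^{-2}$ [11, 16]. For nonlinear constraints the Jacobian changes along the iterates, and it is not evident how often it has to be renewed.

### 1.2 Related Work

For (DCOP) on time-varying networks, the proximal method of [6] has rate $O(k^{-1/2})$. With exact Lagrangian gradients and constraint values, the mirror-prox method has rate $O(k^{-1})$ [7]. The deterministic lower bounds of Nemirovsky [8] and of Ouyang and Xu [11] show that this order is optimal when there are many constraints. Xu [15] obtained faster rates when there are few.

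With a Jacobian in every iteration, Nesterov's constrained scheme [10, Sect. 2.3.5] reaches the accelerated rate up to a logarithm. Zhang and Lan [16] reach accuracy $\varepsilon$ with $O(\varepsilon^{-1/2})$ first-order evaluations, each of which includes a Jacobian; see also [3].

These results describe the cases $s=0$ and $s\approx k$. The hard instances of [8, 11] have affine constraints, so they lose their force after one Jacobian. To our knowledge, the only earlier lower bound for $s\ge1$ is the unconstrained bound $\Omega(k^{-2})$. The recent oracle separations of [13] distinguish the terms of a saddle function, rather than Jacobians from Jacobian–vector products. The reuse of an expensive derivative also appears in lazy Hessian methods [4], and doubly logarithmic numbers of stages appear in batched bandit problems [12].

Under the assumptions and the model of Sect. 2, this paper makes three contributions.

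1. For every $s$, we prove a lower bound with exponent $2-2^{-s}$. It holds for the gap used in [5], for randomized algorithms, and with unrestricted communication. It remains valid if the $s$ expensive rounds return all local information about the functions.
2. We give an algorithm that attains this exponent, up to logarithmic factors, in the full duality gap.
3. We determine, to leading order, the number of Jacobian rounds needed for the rate $k^{-2}$ up to logarithms.

Section 2 fixes the model. Section 3 constructs the hard instances and the algorithm, and Sect. 4 analyzes them. Section 5 concludes. The technical lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Notions and Notation

Vectors carry the Euclidean norm and matrices the spectral norm. The columns of $\nabla h(x)$ are the gradients of the components of $h$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. We write $u_+$ for the positive part, $P_S$ for the projection onto a subspace $S$, and

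$$
B_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle
$$

for the Bregman divergence.

**Definition 2.1** (Rounds) In a *Lagrangian round*, each agent $i$ chooses $(x_i,\lambda_i)\in\mathcal X\times\mathbb R^p$ and obtains $f_i(x_i)$, $h_i(x_i)$ and $\nabla f_i(x_i)+\nabla h_i(x_i)\lambda_i$. In a *Jacobian round*, it chooses $x_i\in\mathcal X$ and obtains $f_i(x_i)$, $h_i(x_i)$, $\nabla f_i(x_i)$ and $\nabla h_i(x_i)$.

**Definition 2.2** (Algorithms) A *$(k,s)$-algorithm* performs at most $k$ Lagrangian rounds and at most $s$ Jacobian rounds, in any adaptive order. Each agent then outputs a point of $\mathcal X$ and a multiplier in the set $\mathcal Q$ defined below. Every choice may depend measurably on a common random seed and on all earlier answers of all agents. The query points and the output points are called *submitted points*.

For a lower bound, this model covers every communication network. In particular, $k$ iterations of the method of [5] form a $(k+1,0)$-algorithm, whatever the weights and step-sizes. For an upper bound, the answers have to be pooled. If the union of the graphs over every $B$ consecutive time slots is strongly connected, labelled agents can do this by flooding in $(m-1)B$ slots per round.

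### 2.2 Assumptions and Saddle Point Problem

Let $\mathcal L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$. As in [5], the multipliers are confined to a Euclidean ball. After rescaling $x$ and $h$, we take $\mathcal X$ inside the unit ball and

$$
\mathcal Q=\{\lambda\in\mathbb R^p_+:\|\lambda\|\le1\}.
$$

**Assumption 2.1** (Convexity and smoothness)

- (a) The functions $f_i$ and the components of $h_i$ are convex and differentiable on $\mathbb R^n$.
- (b) For every $\lambda\in\mathcal Q$, the function $\mathcal L(\cdot,\lambda)$ is $L$-smooth on $\mathbb R^n$.
- (c) $\|\nabla h(x)\|\le L$ for all $x\in\mathcal X$.

Items (b) and (c) correspond to the Lipschitz conditions in [5, (3.6)], with (b) imposed on the whole space. Item (b) is also the aggregate smoothness condition of [16, (2.10)]. It is weaker than a bound on the Euclidean norm of the vector of the $p$ individual smoothness constants. We claim no lower bound under that stronger hypothesis.

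**Assumption 2.2** (Slater's condition and multipliers) Some $\bar x\in\operatorname{ri}(\mathcal X)$ satisfies $h(\bar x)<0$. Every saddle point $(x^*,\lambda^*)$ of $\mathcal L$ over $\mathcal X\times\mathbb R^p_+$ has $\lambda^*\in\mathcal Q$.

Define

$$
\Phi(x)=\max_{\lambda\in\mathcal Q}\mathcal L(x,\lambda)=f(x)+\|h(x)_+\|,\qquad q(\lambda)=\min_{x\in\mathcal X}\mathcal L(x,\lambda).
$$

For $(x,\lambda)\in\mathcal X\times\mathcal Q$,

$$
0\le\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda)\le\operatorname{Gap}(x,\lambda):=\Phi(x)-q(\lambda). \tag{2.1}
$$

The middle quantity is the gap used in [5]. We prove the lower bound for that quantity and the upper bound for $\operatorname{Gap}$.

## 3 Design of the Hard Instances and the Algorithm

### 3.1 Chains of Gated Constraints

The instance has levels $0,\dots,s$. Each level is a chain that is too long to be traversed in $k$ Lagrangian rounds. The end of one chain serves as a *gate* for the next level, whose constraints stay locally constant until the gate is found. A Jacobian round can therefore expose only one new level.

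Layers joined by random rotations (see [13] and the references there) and flat regions that defeat randomization [14] are established devices. The new ingredients are the gates and the balance (3.1) between consecutive levels, which produces the exponent.

Fix $m,k\ge1$ and $s\ge0$. Put

$$
N=2k+1,\qquad b=\frac1{2\sqrt{(s+1)N}},\qquad \beta=\frac1{\sqrt{10(s+1)}},
$$

and define positive numbers $\gamma_0,\dots,\gamma_s$ by

$$
\gamma_0=N,\qquad\gamma_{t+1}^2+\gamma_{t+1}=\gamma_t. \tag{3.1}
$$

They decrease, $\gamma_t\le\sqrt N$ for $t\ge1$, and

$$
\gamma_t\ge N^{2^{-t}}/(t+1). \tag{3.2}
$$

Indeed, if $\gamma_{t+1}<\Gamma/(t+2)$ with $\Gamma=N^{2^{-t-1}}\ge1$, then $\gamma_t<\Gamma^2(t+3)/(t+2)^2<\Gamma^2/(t+1)$. So (3.2) follows by induction. Set

$$
c_t=\frac{\gamma_t}{\sqrt N},\qquad\mu=\frac{2\beta\gamma_s}{N},\qquad\eta=\frac{b\sqrt\mu}4,\qquad\varrho=\frac b{10(s+1)\sqrt N}.
$$

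Then $\mu\le1$, $\eta\le1/2$ and $c_tb/2\ge5\varrho$. Also $c_t\le1$ for $t\ge1$. The dimensions are the integers

$$
R=\frac{16(s+1)mN^2}{\varrho^2},\qquad d=NR,\qquad n_0=\frac{8(s+1)m(k+s+1)d^2}{\varrho^2}.
$$

**The chains.** The data of level $t$ are a matrix $W_t\in\mathbb R^{n_0\times d}$ with orthonormal columns and orthogonal matrices $O_{t,1},\dots,O_{t,N}\in\mathbb R^{R\times R}$. Let $v_{t,0}=e_1$ and $v_{t,j}=O_{t,j}v_{t,j-1}$. For $y=(y_0,\dots,y_s)$ with $y_t\in\mathbb R^{n_0}$, write

$$
W_t^\top y_t=(\xi_{t,1},\dots,\xi_{t,N}),\qquad \xi_{t,j}\in\mathbb R^R .
$$

The gates and the chain residuals are the affine functions of $y$ given by

$$
g_0=b,\qquad g_{t+1}=\langle v_{t,N},\xi_{t,N}\rangle,\qquad
D_t=\big(\xi_{t,j-1}-O_{t,j}^\top\xi_{t,j}\big)_{j=1}^N\in\mathbb R^d,
$$

where $\xi_{t,0}:=g_te_1$. For the unit vector $u_t=N^{-1/2}(v_{t,j-1})_{j=1}^N$, telescoping gives

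$$
\langle u_t,D_t\rangle=N^{-1/2}(g_t-g_{t+1}). \tag{3.3}
$$

**The constraints.** Let $\Sigma$ be a list of $P\le8d^2$ vectors in $\{\pm1\}^d$ with four-wise independent uniform coordinates (Lemma C.1). For $0\le t\le s$ and $\sigma\in\Sigma$, define

$$
A_{t,\sigma}=c_tg_t+\langle\sigma,D_t\rangle,\qquad
H_{t,\sigma}=\frac{(A_{t,\sigma}-c_tb/2)_+^2-(c_tb/2)^2}{2\sqrt P}.
$$

Spreading each chain over the sign vectors keeps all the Lagrangians uniformly smooth.

Let $p=(s+1)P$ and $\varphi(g)=\frac\mu2(g-b/2)_+^2$. The decision variable is $x=(y,\zeta)$ with $\zeta\in\mathbb R^p$, the set $\mathcal X$ is the unit ball, and

$$
f(x)=\varphi(g_{s+1}(y))+\tfrac12\|\zeta\|^2,\qquad h(x)=H(y)-\eta\zeta. \tag{3.4}
$$

Every agent holds $f/m$ and $h/m$. The variable $\zeta$ serves only to secure Assumption 2.2.

### 3.2 An Algorithm with Few Jacobian Rounds

Dividing $f$ and $h$ by $L$, assume that $L=1$. Fix an integer $T\ge2$ and put

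$$
\tau=T^{-3},\qquad\omega=\tau/\sqrt p,\qquad\Lambda=\ln(2/\omega),\qquad I=\lceil3\log_2T\rceil.
$$

A stage of the algorithm has an anchor $a\in\mathcal X$, at which $J=\nabla h(a)$ is evaluated, and a parameter $\delta\in(0,1]$. Let $\kappa=\delta/\Lambda$ and $M=20\Lambda/\kappa$. With $\hat x=(x+a)/2$, define

$$
\ell(x)=h(a)+J^\top(x-a),\qquad r(x)=h(x)-\ell(x),\qquad G(x)=h(x)+h(a)-2h(\hat x).
$$

By convexity, $r\ge0$ and $G(x)=r(x)-2r(\hat x)\ge0$. For $\lambda\in\mathcal Q$, let

$$
w_j=\lambda_j+\omega,\qquad\chi_j=\kappa w_j\ln(w_j/\omega),
$$

so that $0\le\chi\le\delta w$. The stage works with the surrogate Lagrangian

$$
\widetilde{\mathcal L}(x,\lambda)=\langle\lambda,\ell(x)\rangle+S(x,\lambda),\qquad
S(x,\lambda)=f(x)+\langle w-\chi,r(x)\rangle+2\langle\chi,r(\hat x)\rangle. \tag{3.5}
$$

Equivalently,

$$
\widetilde{\mathcal L}(x,\lambda)=\mathcal L(x,\lambda)+\omega\sum_jr_j(x)-\langle\chi,G(x)\rangle. \tag{3.6}
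$$

Formula (3.5) shows convexity in $x$, and (3.6) shows concavity in $\lambda$. The construction is a form of entropy smoothing [9] in which constraint $j$ receives the weight $G_j(x)$. Thus a constraint is smoothed only to the extent that it departs from its known linearization.

For $y\in\mathcal X$, a compact convex set $Y\subset\mathcal X$ and a vector $g\in\mathbb R^n$, let $(x(g),\lambda(g))$ be any saddle point over $Y\times\mathcal Q$ of

$$
\Psi_g(x,\lambda)=\widetilde{\mathcal L}(y,\lambda)+\langle J\lambda+g,x-y\rangle+\tfrac M2\|x-y\|^2. \tag{3.7}
$$

Two Lagrangian rounds, at $(y,0)$ and $(\hat y,0)$, determine $\Psi_g$ for every $g$. Each evaluation of

$$
\nabla_xS(y,\lambda)=\nabla f(y)+\nabla h(y)(w-\chi)+\nabla h(\hat y)\chi-Jw
$$

takes two more rounds. The loop over $t$ below follows the accelerated scheme of [2].

---

**Algorithm 1** Primal-dual method with $s$ Jacobian rounds.

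**Input:** integers $s\ge0$ and $T\ge2$.

1. Run $T$ mirror-prox steps on $\mathcal L$ over $\mathcal X\times\mathcal Q$. Call the result $(a,\bar\lambda)$.
2. For $i=1,\dots,s$:
   - (a) Set $\delta=\frac12T^{-2^{-i}}$, perform a Jacobian round at $a$, and set $x_0=z_0=a$.
   - (b) For $t=0,\dots,T-1$:
     - Set $\theta=2/(t+2)$, $y=(1-\theta)x_t+\theta z_t$ and $Y=(1-\theta)x_t+\theta\mathcal X$.
     - Set $g^0=\nabla f(y)$ and $g^{l+1}=\nabla_xS(y,\lambda(g^l))$ for $l=0,\dots,I-1$.
     - Set $(x_{t+1},\lambda_{t+1})=(x(g^I),\lambda(g^I))$ and $z_{t+1}=(x_{t+1}-(1-\theta)x_t)/\theta$.
   - (c) Replace $a$ by $\dfrac{x_T+\delta a}{1+\delta}$ and $\bar\lambda$ by $\dfrac2{T(T+1)}\sum_{t=1}^Tt\lambda_t$.

**Output:** $(a,\bar\lambda)$.

---

## 4 Complexity Analysis

### 4.1 The Lower Bound

The first lemma shows that the instances are admissible and that a small gap requires opening the last gate.

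**Lemma 4.1** *For every choice of the level data, the instance (3.4) satisfies Assumption 2.1 with $L=10$ and Assumption 2.2. If $x=(y,\zeta)\in\mathcal X$ and $g_{s+1}(y)\le b/2$, then for every $\lambda\ge0$ and every saddle point,*

$$
\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda)\ge\mu b^2/32 .
$$

*Proof* See Appendix A. □

The second lemma shows that a chain has to be followed one link at a time. Let $O_1,\dots,O_N$ be independent Haar-distributed orthogonal matrices of order $R>mN$. Put $v_0=e_1$ and $v_j=O_jv_{j-1}$. In a *product round*, a deterministic procedure chooses, for every $j$, at most $m$ vectors, and learns the product of each with $O_j$ or with $O_j^\top$. Its choices may depend on all earlier rounds. Let $\mathcal F_i$ denote the record of the first $i$ rounds.

**Lemma 4.2** *Let $1\le j\le N$. If a subspace $V\subset\mathbb R^R$ of dimension at most $mN$ is determined by $\mathcal F_{j-1}$ and $O_{j+1},\dots,O_N$, then*

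$$
\mathbb E\|P_Vv_j\|^2\le\frac{j\,mN}{R-mN}.
$$

*Proof* Consider the first $j-1$ rounds. Let $U$ be the span of the vectors multiplied by $O_j$ and of the results of the multiplications by $O_j^\top$. Then $\dim U\le mN$. If $j=1$, then $U=\{0\}$. If $j\ge2$, then $U$ is determined by $\mathcal F_{j-2}$ and $O_j$. In both cases, induction on $j$ gives

$$
\mathbb E\|P_Uv_{j-1}\|^2\le\frac{(j-1)mN}{R-mN}.
$$

Condition on $\mathcal F_{j-1}$ and on all $O_i$ with $i\ne j$. This fixes $U$, $V$, $v_{j-1}$ and the restriction of $O_j$ to $U$. Every orthogonal matrix with that restriction produces the same record. By the invariance of Haar measure, applied after each product, $O_j$ is conditionally uniform among these matrices.

Hence $O_j(v_{j-1}-P_Uv_{j-1})$ is uniform on a centered sphere of radius at most one in $(O_jU)^\perp$. It has mean zero, so the conditional expectation of $\|P_Vv_j\|^2$ is at most $\|P_Uv_{j-1}\|^2+mN/(R-mN)$. Taking expectations finishes the induction. □

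**Theorem 4.1** *Let $m,k\ge1$, $s\ge0$ and $L>0$. There are $n$ and $p$, bounded by a fixed polynomial in $m,k,s$, with the following property. For every randomized $(k,s)$-algorithm there is an instance of (DCOP) of these dimensions, satisfying Assumptions 2.1 and 2.2, on which, with probability at least $3/4$,*

$$
\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda)\ \ge\ \frac{L}{2100\,(s+1)^{5/2}\,(2k+1)^{2-2^{-s}}} \tag{4.1}
$$

*for every convex combination $x$ of the submitted points, every $\lambda\ge0$, and every saddle point $(x^*,\lambda^*)$.*

*The same holds if a Jacobian round returns any information that depends only on the germs of the functions at the query points.*

*Proof* Multiplying $f$ and $h$ by $L/10$ does not change the saddle points, so we may take $L=10$. Use the instance (3.4), with all $W_t$ and $O_{t,j}$ independent and uniformly distributed. Fix the seed of the algorithm. The proof has three steps.

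**Step 1: A truncated run.** Let $\mathcal I_t$ be the instance obtained from (3.4) by replacing $\varphi$ with zero and replacing each $H_{t',\sigma}$ with $t'>t$ by the constant $-(c_{t'}b/2)^2/(2\sqrt P)$. It depends only on the data of levels $0,\dots,t$.

Say that the algorithm is in *phase $t$* when it has completed exactly $t$ Jacobian rounds. A phase consists of at most $k$ Lagrangian rounds, followed by a Jacobian round or by the output. In the *truncated run*, all queries of phase $t$ are answered from $\mathcal I_t$.

Call a point $(y,\zeta)$ *$t$-blind* if

$$
|g_{t+1}(y)|\le\varrho\qquad\text{and}\qquad\|W_{t'}^\top y_{t'}\|\le\varrho/\sqrt d\quad\text{for all }t'>t. \tag{4.2}
$$

At such a point, $|g_{t'}|\le\varrho$ for $t<t'\le s+1$. For $t<t'\le s$, the definition of $D_{t'}$ gives

$$
|A_{t',\sigma}|\le(c_{t'}+1)|g_{t'}|+2\sqrt d\,\|W_{t'}^\top y_{t'}\|\le4\varrho<c_{t'}b/2 .
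$$

Moreover, $g_{s+1}\le\varrho<b/2$. Therefore the instance (3.4) coincides with $\mathcal I_t$ in a neighborhood of every $t$-blind point.

**Step 2: The truncated run stays blind.** We show that, with probability at least $3/4$, every point submitted in every phase $t$ is $t$-blind.

The points submitted before phase $t'$ are independent of $W_{t'}$ and have norm at most one. Each of them satisfies $\mathbb E\|W_{t'}^\top y_{t'}\|^2\le d/n_0$. There are at most $m(k+s+1)$ submitted points. By Markov's inequality, the second condition in (4.2) fails somewhere with probability at most

$$
s\,m(k+s+1)\,\frac{d^2}{n_0\varrho^2}\le\frac18 .
$$

For the first condition, fix $t$ and condition on $W_t$ and on all levels below $t$. This determines the run before phase $t$. Each Lagrangian round of phase $t$ can then be simulated by two product rounds with $O_{t,1},\dots,O_{t,N}$:

- The products $O_{t,j}^\top\xi_{t,j}$ determine $D_t$, all the values $A_{t,\sigma}$, and the vector
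$$
(z_1,\dots,z_N)=P^{-1/2}\sum_{\sigma}\lambda_{t,\sigma}(A_{t,\sigma}-c_tb/2)_+\,\sigma .
$$
- The products $O_{t,j}z_j$ then determine the Lagrangian gradient.

Thus all points submitted in phase $t$ are determined by $2k=N-1$ product rounds. Their components $\xi_{t,N}$ have norm at most one and span a subspace $V$ of dimension at most $m(k+1)\le mN$. Each of these points satisfies $|g_{t+1}|\le\|P_Vv_{t,N}\|$. By Lemma 4.2,

$$
\mathbb E\|P_Vv_{t,N}\|^2\le\frac{2mN^2}R=\frac{\varrho^2}{8(s+1)}.
$$

Markov's inequality and a sum over the $s+1$ phases show that the first condition fails somewhere with probability at most $1/8$.

**Step 3: Conclusion.** On the event of Step 2, induction over the rounds and Step 1 show that the true run equals the truncated run. This remains so for any answers that depend only on germs. All submitted points then have $g_{s+1}\le b/2$. Since $g_{s+1}$ is linear, so do their convex combinations.

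Averaging over the seed, we find one choice of the level data for which this holds with probability at least $3/4$ over the seed. By Lemma 4.1 and (3.2), the gap is then at least

$$
\frac{\mu b^2}{32}=\frac{\beta\gamma_s}{64(s+1)N^2}\ge\frac{N^{2^{-s}-2}}{64\sqrt{10}\,(s+1)^{5/2}} .
$$

This proves (4.1), because $L=10$ and $640\sqrt{10}<2100$. The dimensions $p=(s+1)P$ and $n=(s+1)n_0+p$ are polynomially bounded. □

Taking $\lambda=\lambda^*$ shows that the right side of (4.1) also bounds $f(x)-f(x^*)+\|h(x)_+\|$ from below.

### 4.2 The Matching Upper Bound

We use the notation of Sect. 3.2, with $L=1$. For $y\in\mathcal X$ and $\lambda,\lambda'\in\mathcal Q$, put

$$
\rho_y(\lambda,\lambda')^2=\sum_{j=1}^p\frac{G_j(y)(\lambda_j-\lambda_j')^2}{\max(w_j,w_j')}.
$$

**Lemma 4.3** *Under Assumption 2.1, the following hold for $x,y\in\mathcal X$ and $\lambda,\lambda'\in\mathcal Q$.*

- *(a) The function $\widetilde{\mathcal L}(\cdot,\lambda)$ is convex and $4$-smooth.*
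- *(b) With $x'=(x+\delta a)/(1+\delta)$,*
$$
(1+\delta)\mathcal L(x',\lambda)-\delta\mathcal L(a,\lambda)\le\widetilde{\mathcal L}(x,\lambda)\le\mathcal L(x,\lambda)+2\tau .
$$
- *(c) If $\lambda'$ maximizes $\Psi_g(x,\cdot)$ over $\mathcal Q$, then $\Psi_g(x,\lambda)\le\Psi_g(x,\lambda')-\frac\kappa2\rho_y(\lambda,\lambda')^2$.*
- *(d) $\|\nabla_xS(y,\lambda)-\nabla_xS(y,\lambda')\|\le4\sqrt\Lambda\,\rho_y(\lambda,\lambda')+8\tau$.*

*Proof* See Appendix B. □

By (c) and (d), the concavity added to the surrogate controls the part of the Jacobian that the algorithm does not know. This leads to the following estimate for one stage.

**Lemma 4.4** *Under Assumption 2.1, a stage with parameter $\delta\in(0,1]$ maps $(a,\bar\lambda)$ to a pair $(a',\bar\lambda')$ with*

$$
\operatorname{Gap}(a',\bar\lambda')\le\delta\operatorname{Gap}(a,\bar\lambda)+\frac{260\Lambda^2}{\delta T^2}.
$$

*Proof* **Step 1: The inner iteration.** Fix $y$ and $Y$. Let $(x,\lambda)$ and $(x',\lambda')$ be saddle points of $\Psi_g$ and $\Psi_{g'}$, and put $\rho=\rho_y(\lambda,\lambda')$. Strong convexity and Lemma 4.3(c) give

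$$
\Psi_g(x',\lambda)-\Psi_g(x,\lambda')\ge\tfrac M2\|x-x'\|^2+\tfrac\kappa2\rho^2 .
$$

Adding the corresponding inequality for $g'$ yields

$$
M\|x-x'\|^2+\kappa\rho^2\le\langle g-g',x'-x\rangle .
$$

Hence $\kappa\rho^2\le\|g-g'\|^2/(4M)$. Since $\kappa M=20\Lambda$, Lemma 4.3(d) gives

$$
\|\nabla_xS(y,\lambda)-\nabla_xS(y,\lambda')\|\le\tfrac12\|g-g'\|+8\tau .
$$

Also $\|g^1-g^0\|\le4$, by (B.1) and (B.2) in Appendix B. Write $g=g^I$ and $(x^+,\lambda^+)=(x(g),\lambda(g))$. Iterating the last inequality gives

$$
\|\nabla_xS(y,\lambda^+)-g\|\le4\cdot2^{-I}+16\tau\le20\tau. \tag{4.3}
$$

**Step 2: A descent inequality.** Let $\lambda\in\mathcal Q$, $\rho=\rho_y(\lambda,\lambda^+)$ and $e=x^+-y$, so that $\|e\|\le2$. By Lemma 4.3(a), (c), (d) and (4.3),

$$
\begin{aligned}
\widetilde{\mathcal L}(x^+,\lambda)
&\le\widetilde{\mathcal L}(y,\lambda)+\langle J\lambda+g,e\rangle+(4\sqrt\Lambda\rho+28\tau)\|e\|+2\|e\|^2\\
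&\le\Psi_g(x^+,\lambda^+)-\tfrac\kappa2\rho^2+4\sqrt\Lambda\rho\|e\|-\big(\tfrac M2-2\big)\|e\|^2+56\tau\\
&\le\Psi_g(x^+,\lambda^+)+56\tau .
\end{aligned}
$$

The last line uses $M/2-2\ge8\Lambda/\kappa$.

For $v\in Y$, strong convexity gives $\Psi_g(x^+,\lambda^+)\le\Psi_g(v,\lambda^+)-\frac M2\|v-x^+\|^2$. Put $\widetilde\Phi=\max_{\lambda\in\mathcal Q}\widetilde{\mathcal L}(\cdot,\lambda)$. The convexity of $\widetilde{\mathcal L}(\cdot,\lambda^+)$ and (4.3) now yield

$$
\widetilde\Phi(x^+)\le\widetilde{\mathcal L}(v,\lambda^+)+\tfrac M2\big(\|v-y\|^2-\|v-x^+\|^2\big)+96\tau. \tag{4.4}
$$

**Step 3: Summation.** Fix $u\in\mathcal X$ and take $v=(1-\theta)x_t+\theta u$ in (4.4). Put $\alpha_t=t(t+1)/2$. Using convexity and multiplying by $\alpha_{t+1}$, we obtain

$$
\begin{aligned}
\alpha_{t+1}\widetilde\Phi(x_{t+1})\le{}&\alpha_t\widetilde\Phi(x_t)+(t+1)\widetilde{\mathcal L}(u,\lambda_{t+1})+96\tau\alpha_{t+1}\\
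&+M\,\frac{t+1}{t+2}\big(\|u-z_t\|^2-\|u-z_{t+1}\|^2\big).
\end{aligned}
$$

The factors $(t+1)/(t+2)$ increase and are less than one, and $\|u-z_t\|^2\le4$. So the last terms sum to at most $4M$. Sum over $t$, divide by $\alpha_T$, apply the right inequality of Lemma 4.3(b), and minimize over $u$. Since $M\ge20$, this gives

$$
\widetilde\Phi(x_T)\le q(\bar\lambda')+2\tau+96\tau T+\frac{8M}{T^2}\le q(\bar\lambda')+\frac{13M}{T^2}.
$$

The left inequality of Lemma 4.3(b) gives $(1+\delta)\Phi(a')\le\widetilde\Phi(x_T)+\delta\Phi(a)$. Therefore

$$
\operatorname{Gap}(a',\bar\lambda')\le\delta\big(\Phi(a)-\Phi(a')\big)+13M/T^2 .
$$

Finally, $\Phi(a')\ge q(\bar\lambda)$ by weak duality, and $13M=260\Lambda^2/\delta$. □

**Theorem 4.2** *Under Assumption 2.1, Algorithm 1 uses $s$ Jacobian rounds and at most $10(s+1)T\log_2T$ Lagrangian rounds. Its output satisfies*

$$
\operatorname{Gap}(a,\bar\lambda)\le\frac{1040\,L\,\ln^2(2\sqrt p\,T^3)}{T^{\,2-2^{-s}}}.
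$$

*Proof* Take $L=1$. Line 1 uses $2T$ Lagrangian rounds, and each stage uses $T(2I+2)\le10T\log_2T$.

Put $\varepsilon=260\Lambda^2/T^2$. We show that the gap after $i$ stages is at most $4\varepsilon T^{2^{-i}}$. The field $(\nabla_x\mathcal L,-h)$ is $2$-Lipschitz on $\mathcal X\times\mathcal Q$, and this set has squared diameter at most $6$. By Lemma C.3, the gap after line 1 is at most $12/T\le4\varepsilon T$. This is the case $i=0$. For $i\ge1$, Lemma 4.4 bounds the new gap by

$$
\tfrac12T^{-2^{-i}}\cdot4\varepsilon T^{2^{1-i}}+2\varepsilon T^{2^{-i}}=4\varepsilon T^{2^{-i}}. \qquad\square
$$

To compare the two theorems, fix $m$. Let $\mathcal E(k,s,p)$ be the infimum, over $(k,s)$-algorithms, of the worst-case expected gap of an agent's output. The worst case is over all instances with at most $p$ constraints, in any dimension, that satisfy Assumptions 2.1 and 2.2. Either gap in (2.1) may be used.

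**Corollary 4.1**

- *(a) There are absolute constants $c,C>0$ with the following property. If $k\ge2$, $k\ge20(s+1)\log_2k$, and $p$ is at least the number of constraints in Theorem 4.1, then*
$$
\frac{c\,L}{(s+1)^{5/2}}\le k^{2-2^{-s}}\,\mathcal E(k,s,p)\le C\,L\,(s+1)^2\ln^4(pk).
$$
*The upper bound holds for every $p$.*
- *(b) Fix $\nu\ge5$. Let $s(k)$ be the least $s$ such that $\mathcal E(k,s,p)\le Lk^{-2}\ln^\nu(pk)$ for all $p$. For large $k$,*
$$
\log_2\log_2k-\log_2\log_2\log_2k-O(1)\le s(k)\le\lceil\log_2\log_2k\rceil .
$$

*Proof* For (a), apply Theorem 4.1, and Theorem 4.2 with $T=\lfloor k/(10(s+1)\log_2k)\rfloor$.

For (b), the choice $s=\lceil\log_2\log_2k\rceil$ gives $k^{2^{-s}}\le2$, so (a) proves the upper bound on $s(k)$. Now let $s=s(k)$. The number of constraints in Theorem 4.1 is then polynomial in $k$. The lower bound in (a) forces $k^{2^{-s}}\le(\ln k)^{O(1)}$. Taking logarithms twice completes the proof. □

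## 5 Conclusions

We determined the optimal rate exponent for (DCOP) with many constraints as a function of the number of Jacobian rounds. With the information used in [5], the exponent can be raised from about $1/2$ to $1$ and no further, even with randomization and unrestricted communication. Each Jacobian round then halves the remaining distance to the exponent $2$.

The results count evaluations, not bits or arithmetic operations, and they do not cover exact proximal steps on the local functions. The number of constraints in our instances is a polynomial of high degree in $k$. The trade-off for a moderate number of constraints, and the exact logarithmic factors, are not settled here.

## A Proof of Lemma 4.1

Let $\mathbb E_\sigma$ denote the average over $\Sigma$. By four-wise independence, the moments of $\sigma$ of orders one and three vanish, $\mathbb E_\sigma\sigma\sigma^\top$ is the identity, and $\mathbb E_\sigma\langle\sigma,z\rangle^4\le3\|z\|^4$. Hence

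$$
\mathbb E_\sigma(c+\langle\sigma,z\rangle)^4\le c^4+6c^2\|z\|^2+3\|z\|^4\le3(c^2+\|z\|^2)^2. \tag{A.1}
$$

**(a) Assumption 2.1.** Convexity and differentiability are clear. Let $g_t'$, $D_t'$ and $A_{t,\sigma}'$ be the linear parts of these affine functions, evaluated at a direction $e$. Then $g_0'=0$ and $\sum_tc_t^2g_t'^2\le\|e\|^2$. Each block $\xi_{t,j}$ enters at most two links, each time through a map of norm at most one. So $\sum_t\|D_t'\|^2\le4\|e\|^2$. By (A.1),

$$
\sum_t\big(\mathbb E_\sigma A_{t,\sigma}'^4\big)^{1/2}\le5\sqrt3\,\|e\|^2. \tag{A.2}
$$

For $\lambda\in\mathcal Q$, the Cauchy–Schwarz inequality gives

$$
2B_{\langle\lambda,H\rangle}(y+e,y)\le\sum_{t,\sigma}\frac{\lambda_{t,\sigma}A_{t,\sigma}'^2}{\sqrt P}\le\Big(\sum_t\mathbb E_\sigma A_{t,\sigma}'^4\Big)^{1/2}\le9\|e\|^2 .
$$

Since $f$ is $1$-smooth, Lemma C.2 shows that $\mathcal L(\cdot,\lambda)$ is $10$-smooth.

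If $\|y\|\le1$, then $c_t^2g_t^2\le1$ and $\|D_t\|^2\le5$. So $(\mathbb E_\sigma A_{t,\sigma}^4)^{1/2}\le6\sqrt3$. Together with (A.2), this gives

$$
\|\nabla H(y)^\top e\|^2\le\sum_t\mathbb E_\sigma\big[A_{t,\sigma}^2A_{t,\sigma}'^2\big]\le90\|e\|^2 .
$$

Thus $\|\nabla h\|\le\sqrt{90+\eta^2}\le10$ on $\mathcal X$.

**(b) A stationary pair.** Define $y^\circ$ by $y_t^\circ=bW_t(v_{t,j})_{j=1}^N$. Then $\|y^\circ\|=1/2$. At $y^\circ$ we have $g_t=b$, $D_t=0$ and $H=0$. The point $(y^\circ,\zeta)$ with small $\zeta>0$ therefore satisfies Slater's condition.

Put

$$
\lambda^\circ_{t,\sigma}=\beta P^{-1/2}(1+\langle\sigma,u_t\rangle)^2 .
$$

By (A.1), $\|\lambda^\circ\|^2\le10(s+1)\beta^2=1$. The moment identities and (3.3) give, for all $y$,

$$
\mathbb E_\sigma\big[(1+\langle\sigma,u_t\rangle)^2A_{t,\sigma}\big]=2c_tg_t+2N^{-1/2}(g_t-g_{t+1}).
$$

Since $\nabla H_{t,\sigma}(y^\circ)=\frac{c_tb}{2\sqrt P}\nabla A_{t,\sigma}$, it follows that

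$$
\sum_\sigma\lambda_{t,\sigma}^\circ\nabla H_{t,\sigma}(y^\circ)=\frac{\beta b}N\big[(\gamma_t^2+\gamma_t)\nabla g_t-\gamma_t\nabla g_{t+1}\big].
$$

By (3.1) and $\nabla g_0=0$, the sum over $t$ telescopes to

$$
-\frac{\beta b\gamma_s}N\nabla g_{s+1}=-\varphi'(b)\nabla g_{s+1}.
$$

So $y^\circ$ is a stationary point of $\varphi(g_{s+1})+\langle\lambda^\circ,H\rangle$. Moreover, $\frac12\|\zeta\|^2-\eta\langle\lambda^\circ,\zeta\rangle\ge-\eta^2/2$. By convexity, every $x=(y,\zeta)$ satisfies

$$
\mathcal L(x,\lambda^\circ)\ge\varphi(b)+B_\varphi(g_{s+1}(y),b)-\eta^2/2. \tag{A.3}
$$

**(c) The saddle points.** Let $(x^*,\lambda^*)$ be a saddle point, and let $g^*$ be the value of $g_{s+1}$ at $x^*$. The point $(y^\circ,0)$ is feasible, so (A.3) gives

$$
\varphi(b)\ge f(x^*)\ge\mathcal L(x^*,\lambda^\circ)\ge\varphi(b)+B_\varphi(g^*,b)-\eta^2/2. \tag{A.4}
$$

The function $B_\varphi(\cdot,b)$ strictly decreases on $(-\infty,b]$ and equals $\eta^2/2$ at $3b/4$. Hence $g^*\ge3b/4$.

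If $\lambda^*\ne0$, evaluate $\mathcal L(\cdot,\lambda^*)$ at $(y^\circ,\eta\lambda^*/\|\lambda^*\|)\in\mathcal X$. This gives

$$
f(x^*)\le\varphi(b)+\eta^2/2-\eta^2\|\lambda^*\| .
$$

Comparison with (A.4) shows that $\|\lambda^*\|\le1$. So Assumption 2.2 holds.

**(d) The gap.** Let $x\in\mathcal X$ satisfy $g_{s+1}(y)\le b/2$, and let $\lambda\ge0$. The point $x^*$ minimizes $\mathcal L(\cdot,\lambda^*)$ over $\mathcal X$, and $\mathcal L(x^*,\lambda)\le\mathcal L(x^*,\lambda^*)$. Therefore

$$
\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda)\ge B_{\mathcal L(\cdot,\lambda^*)}(x,x^*)\ge B_\varphi(g_{s+1}(y),g^*)\ge\tfrac\mu2\big(g^*-\tfrac b2\big)^2\ge\frac{\mu b^2}{32}. \qquad\square
$$

## B Proof of Lemma 4.3

By Assumption 2.1 and Lemma C.2, $f$ is $1$-smooth, and $\langle v,h\rangle$ is $\|v\|$-smooth for every $v\ge0$. Let $\bar w_j=\max(w_j,w_j')$. Then $\|\bar w\|\le\sqrt2+\tau\le2$.

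**(a)** The three terms of $S$ in (3.5) are convex. Their smoothness constants are at most $1$, $2$ and $1$.

**(b)** The right inequality follows from (3.6) and $\omega\sum_jr_j(x)\le\frac\tau2\|x-a\|^2\le2\tau$.

For the left inequality, note that $(1+\delta)x'=(1-\delta)x+2\delta\hat x$. Since $\chi\le\delta w$ and $G,r\ge0$, convexity of $r$ gives

$$
S(x,\lambda)\ge f(x)+\langle w,(1-\delta)r(x)+2\delta r(\hat x)\rangle\ge f(x)+(1+\delta)\langle\lambda,r(x')\rangle .
$$

It remains to use $f(x)\ge(1+\delta)f(x')-\delta f(a)$ and $\ell(x)=(1+\delta)\ell(x')-\delta h(a)$.

**(c)** By (3.6), $\Psi_g(x,\cdot)$ is an affine function minus $\kappa\sum_jG_j(y)w_j\ln w_j$. Along the segment from $\lambda'$ to $\lambda$, its first derivative at $\lambda'$ is nonpositive. Its second derivative is at most $-\kappa\rho_y(\lambda,\lambda')^2$.

**(d)** Put $E_1=\nabla h(y)-\nabla h(\hat y)$ and $E_2=\nabla h(\hat y)-J$. Then

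$$
\nabla_xS(y,\lambda)=\nabla f(y)+E_1(w-\chi)+E_2w. \tag{B.1}
$$

Let $E$ be $E_1$ or $E_2$, and let $v\ge0$ with $\|v\|\le2$. We have

$$
\langle v,G(y)\rangle=B_{\langle v,h\rangle}(y,\hat y)+B_{\langle v,h\rangle}(a,\hat y),
$$

and $\|y-\hat y\|=\|a-\hat y\|\le1$. By Lemma C.2,

$$
\|Ev\|\le2\qquad\text{and}\qquad\|Ev\|\le2\langle v,G(y)\rangle^{1/2}. \tag{B.2}
$$

For $u\in\mathbb R^p$, write $|u|_G^2=\sum_jG_j(y)u_j^2/\bar w_j$. Suppose first that $0\le u\le\bar w$. Then $u=\int_0^1v^\theta\,d\theta$, where $v_j^\theta=\bar w_j$ if $u_j>\theta\bar w_j$ and $v_j^\theta=0$ otherwise. Moreover,

$$
\int_0^1\theta\,\langle v^\theta,G(y)\rangle\,d\theta=\tfrac12|u|_G^2 .
$$

Use the first bound of (B.2) on $[0,\tau]$ and the second on $[\tau,1]$. The Cauchy–Schwarz inequality gives

$$
\|Eu\|\le2\tau+2\Big(\int_\tau^1\frac{d\theta}\theta\Big)^{1/2}\frac{|u|_G}{\sqrt2}\le2\tau+\sqrt{2\Lambda}\,|u|_G .
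$$

Splitting $u$ into its positive and negative parts, we obtain

$$
\|Eu\|\le4\tau+2\sqrt\Lambda\,|u|_G\qquad\text{whenever }|u_j|\le\bar w_j\text{ for all }j. \tag{B.3}
$$

Finally, $d\chi_j/d\lambda_j=\kappa(1+\ln(w_j/\omega))$ lies in $[0,2]$. So both $w_j$ and $w_j-\chi_j$ change by at most $|\lambda_j-\lambda_j'|\le\bar w_j$ when $\lambda$ is replaced by $\lambda'$. Applying (B.3) to the last two terms of (B.1) proves (d). □

## C Supporting Lemmas

**Lemma C.1** ([1]) *For every $d\ge4$ there is a list of at most $8d^2$ vectors in $\{\pm1\}^d$ such that any four coordinates of a uniformly chosen member are independent and uniform.*

**Lemma C.2** ([10], Theorem 2.1.5) *For a convex differentiable function $\psi$ on $\mathbb R^n$ and $\ell>0$, the following are equivalent:*

- *$\psi$ is $\ell$-smooth;*
- *$B_\psi(x,y)\le\frac\ell2\|x-y\|^2$ for all $x,y$;*
- *$\|\nabla\psi(x)-\nabla\psi(y)\|^2\le2\ell B_\psi(x,y)$ for all $x,y$.*

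**Lemma C.3** ([7], Euclidean case) *Let $\mathcal L$ be convex-concave on a product of compact convex sets of diameter $D$, and let $(\nabla_x\mathcal L,-\nabla_\lambda\mathcal L)$ be $\ell$-Lipschitz there. Then $T$ mirror-prox steps evaluate this field at $2T$ points of the set and return a pair with duality gap at most $\ell D^2/T$.*
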